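# On the Equivalence of the EM and em Algorithms: Rigidity for One Visible Statistic and Nonlinear Families in Higher Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The EM algorithm fills in hidden statistics by a conditional expectation, and the em algorithm does so by an e-projection. Amari (1995) stated that the two procedures agree throughout an exponential family if and only if the regression of the hidden statistic on the visible one is affine. We determine the dimensions in which this criterion is valid. For one visible statistic we prove a stronger, pointwise form: in any regular family, agreement at a single parameter value forces the regression to be affine at that value. For two or more visible statistics the criterion is false. When the visible distribution is log-concave, we determine all the bounded regression functions that occur in families where the algorithms agree at every parameter and every observation. They are exactly the bounded harmonic functions of a Markov operator. Nonlinear ones exist whenever the visible support is a convex body other than a simplex. We also identify the second-order condition that restores the criterion in every dimension.

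**key words:** EM algorithm, em algorithm, information geometry, e-projection, hidden variable, exponential family, mean value property

## 1 Introduction

A stochastic model with hidden units has to be fitted from data that give only part of its sufficient statistic. Statistics and geometry each suggest a way of supplying the rest. The EM algorithm (Dempster, Laird and Rubin, 1977) uses the conditional expectation of the hidden part. The em algorithm, which goes back to the alternating minimization of Csiszár and Tusnády (1984), projects the current distribution to a submanifold determined by the data. Both then maximize the likelihood of the completed data.

In the space of all probability distributions the two procedures coincide (see also Neal and Hinton, 1998). Amari (1995) showed that they can differ in a finite-dimensional exponential family. His Theorem 4 states that they are equivalent exactly when the conditional expectation of the hidden statistic is affine in the visible statistic at every point of the family. Later accounts of the comparison include Hino, Akaho and Murata (2022) and Suliman (2024). We know of no subsequent change to the criterion. Affine regression throughout a family is in turn equivalent to the existence of a cut in the sense of Barndorff-Nielsen (1978), as noted by Bar-Lev and Pommeret (2003).

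Sufficiency in Amari's theorem is immediate. His proof of necessity derives the identity $E[s(X)]=s(E[X])$ along an exponential family, his equation (7.12), and concludes that $s$ is affine. This inference is not valid by itself (Example 1 below). The present paper studies what the identity does imply. Let $d$ be the dimension of the visible statistic.

1. If $d=1$, equivalence at one parameter value already implies affine regression at that value (Theorem 1). This holds in every regular family, discrete or continuous, with any number of hidden statistics.

2. If $d\ge2$, equivalence at all parameter values does not imply affine regression. For a log-concave visible distribution, we give a necessary and sufficient condition on a bounded function for it to be a regression function in a family where the algorithms are equivalent (Theorem 3). For the uniform distribution on a polytope, those functions that have limits at the vertices have one degree of freedom per vertex (Theorem 4).

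3. In any dimension, when the algorithms are equivalent, the nonlinearity of the regression equals the gap between observed and expected missing information (Theorem 5).

Several ideas come from elsewhere. For continuous functions on a compact interval, the conclusion that fixed points are affine is familiar from the theory of iterated positive operators (Kelisky and Rivlin, 1967; Karlin and Ziegler, 1970; Gavrea and Ivan, 2011). The iteration in Theorem 4 is of the same kind. In Theorem 1 neither the interval nor the function need be bounded, and we adapt the touching arguments used for elliptic equations (Caffarelli and Cabré, 1995). The contraction in Lemma 6 is a discrete version of the method of Tevzadze (2008) for quadratic backward stochastic equations. Analytic dependence on parameters in that setting was studied by Kramkov and Pulido (2016).

Section 2 formulates the two algorithms. Section 3 treats one visible statistic, and Section 4 constructs the nonlinear families. Section 5 gives the second-order condition. The Appendix proves an estimate on exponential tilting.

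## 2 EM Algorithm and em Algorithm

### 2.1 Exponential families with hidden variables

Let $X\in\mathbf R^d$ be visible and $Y\in\mathbf R^k$ hidden. Let $S$ be the family

$$
\exp\{\alpha\cdot x+\beta\cdot y-\psi(\alpha,\beta)\}\,\mu(dx,dy),\qquad(\alpha,\beta)\in\Theta=\{\psi<\infty\}.
\tag{2.1}
$$

We always take $S$ to be *regular*: $\Theta$ is open and nonempty, and $\mu$ is not carried by a hyperplane. Write $\Theta_h$ for the set of values of $\beta$. Let $C$ be the closed convex hull of the support of $X$, and let $\Omega$ be its interior. "Almost everywhere" refers to the law of $X$, whose null sets do not depend on the parameter.

We use the standard facts that a regular family is complete and that its mean map is an analytic diffeomorphism onto the interior of its convex support (Barndorff-Nielsen, 1978). For fixed $\beta$, the laws of $X$ form a regular family. Hence, for each $x\in\Omega$, there is a unique point $Q_{x,\beta}\in S$ with hidden parameter $\beta$ and $E[X]=x$. Define the Markov operator

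$$
B_\beta f(x)=E_{Q_{x,\beta}}[f(X)],\qquad x\in\Omega .
\tag{2.2}
$$

It fixes affine functions. If $f$ is integrable under all these laws, then $B_\beta f$ is analytic.

### 2.2 The E-step and the e-step

An observation $x\in\Omega$ defines the data submanifold $D_x=\{Q\in S:E_Q[X]=x\}$. Let the current estimate have parameter $(\alpha,\beta)$. The E-step completes the observation by the regression function

$$
s_\beta(x)=E[Y\mid X=x],
$$

which does not depend on $\alpha$.

The e-step minimizes the Kullback–Leibler divergence from $Q\in D_x$ to the current estimate. The minimizer is $Q_{x,\beta}$ (Amari, 1995, Theorem 2). The e-step therefore completes the observation by

$$
\sigma_\beta(x)=E_{Q_{x,\beta}}[Y]=B_\beta s_\beta(x).
$$

The maximization steps of the two algorithms are identical. We say that the algorithms are *equivalent at* $\beta$ if

$$
B_\beta s_\beta=s_\beta\quad\text{almost everywhere on }\Omega .
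\tag{2.3}
$$

They are *equivalent on* $S$ if (2.3) holds for all $\beta\in\Theta_h$. The latter is the property considered by Amari. In the families constructed in Section 4, the identity holds at every point of $\Omega$, and $X\in\Omega$ almost surely.

**Example 1. A nonlinear function with the mean value property.** Let $X\sim N(m,1)$ and $c=\sqrt{2\pi}$. The number $\lambda=c(1+i)$ satisfies $e^{\lambda^2/2}=1$, so $E[e^{\lambda X}]=e^{\lambda m}$. Thus $s(x)=e^{cx}\cos cx$ satisfies $E[s(X)]=s(E[X])$ for every $m$. All moments of $s(X)$ are finite.

## 3 One Visible Statistic

### 3.1 The pointwise criterion

When $d=1$, no information about other values of $\beta$ is needed.

**Theorem 1.** *Let $S$ be regular, with $d=1$ and $k$ arbitrary. For each $\beta\in\Theta_h$, the algorithms are equivalent at $\beta$ if and only if $s_\beta$ is affine almost everywhere. If this occurs on a set of $\beta$ of positive Lebesgue measure, it occurs for every $\beta$.*

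In particular, the two steps agree along a model $M\subset S$ exactly when the regression is affine at the points of $M$.

The theorem rests on a result about a one-dimensional family. Let $\nu$ be a nondegenerate probability measure on $\mathbf R$. Assume that $\kappa(\alpha)=\log\int e^{\alpha z}\nu(dz)$ is finite exactly on an open interval $(\alpha_-,\alpha_+)$. For $y\in\Omega=(l,r)$, let $P_y$ be the tilt of $\nu$ with mean $y$. Its density is

$$
p_y(z)=\exp\{\alpha(y)z-\kappa(\alpha(y))\}.
$$

Write $E_y$ for its expectation and $Bf(y)=E_y[f(X)]$.

**Theorem 2.** *Let $s$ be a real function, integrable under every $P_y$, with $\int e^{\varepsilon|s|}d\nu<\infty$ for some $\varepsilon>0$. If $Bs=s$ almost everywhere on $\Omega$, then $s$ is affine almost everywhere.*

By Example 1, the exponential moment cannot be replaced by the finiteness of all moments. The proof has three stages. We show that $s$ grows at most linearly, then that $s(z)/(1+|z|)$ has a limit at each end, and finally that $s$ is affine.

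### 3.2 Elementary properties of the family

Let $J$ consist of $\Omega$ and those endpoints that are atoms of $\nu$, so that $\nu(J)=1$. Put

$$
u(z)=\sup_\alpha\{\alpha z-\kappa(\alpha)\},\qquad K_y(z)=u(z)-\log p_y(z).
$$

The function $K_y$ is convex and nonnegative, and it vanishes at $y$. For $z\in\Omega$ it equals the divergence $K(P_z\|P_y)$. We use the following facts and their mirror images.

**(a)** The function $u\ge0$ is continuous on $J$ and tends to infinity at any end not in $J$. Also $u'=\alpha(\cdot)$ on $\Omega$. Consequently, if $l\notin J$, there are two possibilities:

- $\alpha_-=-\infty$, and $u(z)/(1+|z|)\to\infty$ as $z\to l$;
- $\alpha_->-\infty$, $l=-\infty$, and $u(z)=O(|z|)$ as $z\to l$.

**(b)** The ratio $p_y/p_a$ is nondecreasing when $y\ge a$. Moreover $p_y(z)\le p_z(z)=e^{u(z)}$ for $z\in\Omega$.

**(c)** For each $z\in\Omega$, we have $P_y(X\ge z)\to0$ as $y\to l$. Indeed, for $\alpha=\alpha(y)\le0$ and $l<z'<z$,

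$$
P_y(X\ge z)\le e^{\alpha z-\kappa(\alpha)}\le e^{\alpha(z-z')}/\nu(X\le z').
$$

If $\alpha_-=-\infty$, use the last bound. Otherwise $\kappa(\alpha)\to\infty$ by Fatou's lemma and regularity, and the middle bound suffices.

**(d)** Chernoff's inequality gives $P_y(X\le z)\le e^{-K_y(z)}$ for $z\le y$, and similarly on the right. Hence $P_y(K_y(X)>t)\le2e^{-t}$, so that

$$
0\le Bu(y)-u(y)=E_y[K_y(X)]\le2 .
\tag{3.1}
$$

Now let $s$ satisfy the hypotheses of Theorem 2. Replacing $s$ by $Bs$ on $\Omega$, we may assume that $Bs=s$ everywhere on $\Omega$. Then $s$ is continuous on $J$, since at an atomic endpoint $e$ dominated convergence gives $Bs(y)\to s(e)$. The entropy inequality

$$
\varepsilon E_y|s(X)|\le K(P_y\|\nu)+\log\int e^{\varepsilon|s|}d\nu
$$

and the identity $K(P_y\|\nu)=u(y)$ give a constant $c_0>0$ with

$$
|s|\le c_0(1+u)\quad\text{on }J.
\tag{3.2}
$$

### 3.3 Barriers and linear growth

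Let $f\ge0$ be continuous on $J$ and integrable under every $P_y$. Call $t\in\Omega$ a *left barrier of height* $m$ for $f$ if $\nu(f\le m)>0$ and

$$
E_y[f(X);X<t]\le m\,P_y(f\le m)\qquad\text{for all }y\in\Omega,\ y\ge t .
$$

Right barriers are defined symmetrically. A barrier remains one if its height is increased or $f$ is decreased.

**Lemma 1.** *Suppose that $f\le Bf$ on $\Omega$, and that $f$ has a left barrier $t$ and a right barrier $b>t$, both of height $m$. Then $f\le3m$ on $[t,b]$.*

**Proof.** Let $f^*=f(y)$ be the maximum on $[t,b]$, and assume $f^*>m$. On $J$ we have

$$
f-f^*\le f\,1_{J\setminus[t,b]}-(f^*-m)1_{\{f\le m\}} .
$$

Taking $E_y$ gives $0\le(3m-f^*)P_y(f\le m)$. ∎

**Lemma 2.** *Let $g\ge0$ be continuous on $J$, with $Bg\le g+c$ on $\Omega$ for some $c>0$. Suppose that $g(a)=0$, where $a\in\Omega$ and $P_a(\Omega)>3/4$. Then $g$ has a left barrier $t$ of height $260c$ such that $P_a(X\ge t)\ge1/4$.*

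**Proof.** Put $A=\{g\le64c\}$. Since $Bg(a)\le c$, we have $P_a(A^c)\le1/64$. Let $t$ be the smallest median of $P_a(\cdot\mid A)$. Then

$$
P_a(A\cap\{X\le t\})\ge\tfrac14,\qquad P_a(A\cap\{X\ge t\})\ge\tfrac14 .
\tag{3.3}
$$

Thus $t\in\Omega$. It lies in the support of $P_a(\cdot\mid A)$, so $t\in A$ by continuity, and $Bg(t)\le65c$.

For $y\ge t$, put $\rho=p_y(t)/p_t(t)\le1$. By (b),

$$
E_y[g(X);X<t]\le\rho\,Bg(t)\le65c\rho .
$$

It remains to show that $P_y(A)\ge\rho/4$. If $y\ge a$, then (b) and (3.3) give

$$
P_y(A)\ge\frac{p_y(t)}{p_a(t)}\,P_a(A\cap\{X\ge t\})\ge\frac\rho4 .
$$

If $t\le y<a$, then convexity, Chernoff's inequality and (3.3) give $K_a(y)\le K_a(t)\le\log4$. Restricting the divergence to the partition $\{A,A^c\}$ yields

$$
P_y(A^c)\log64-\log2\le K(P_y\|P_a)\le\log4 .
$$

Hence $P_y(A)\ge1/2\ge\rho/4$. ∎

These lemmas allow us to improve (3.2).

**Lemma 3.** *The function $s(z)/(1+|z|)$ is bounded on $J$.*

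**Proof.** By symmetry, it suffices to bound it above near $l$. By continuity, (a) and (3.2), we may assume that $l\notin J$ and $\alpha_-=-\infty$. Fix $x_0<b$ in $\Omega$ with $q=P_b([x_0,b])>0$.

Suppose that $\lambda\ge0$ and that $s(x_n)\ge\lambda(x_0-x_n)$ along a sequence $x_n\to l$. We shall bound $\lambda$ by a constant, which proves the lemma. Put

$$
f(z)=\{\lambda(x_0-z)-s(z)\}^+ .
$$

Jensen's inequality gives $f\le Bf$.

*A right barrier.* For $z\ge x_0$ we have $f\le|s|$. Let $m_0$ be the larger of $\max_{[x_0,b]}|s|$ and $E_b|s(X)|/q$. For $y\le b$, property (b) gives

$$
E_y[f(X);X>b]\le\frac{p_y(b)}{p_b(b)}\,qm_0\le m_0P_y([x_0,b]).
$$

Thus $b$ is a right barrier of height $m_0$, and $m_0$ does not depend on $\lambda$.

*Left barriers.* Put $H=s-2c_0u$, so that $H\le c_0-c_0u$, and let

$$
H_n(z)=s(z)-\lambda(x_0-z)-2c_0K_{x_n}(z).
$$

Up to an additive constant, $H_n(z)=H(z)-\tau_nz$, where $\tau_n=-\lambda-2c_0\alpha(x_n)\to+\infty$. By (a), for large $n$ this function tends to $-\infty$ at every end not in $J$. It therefore attains its maximum at some $a_n\in J$. For each $z\in\Omega$,

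$$
\tau_n(a_n-z)\le H(a_n)-H(z)\le c_0-H(z).
$$

Hence $a_n\to l$, and (c) gives $P_{a_n}(\Omega)\to1$.

The function $g_n=H_n(a_n)-H_n$ is nonnegative and vanishes at $a_n$. By (3.1), $Bg_n\le g_n+4c_0$. Since $H_n(a_n)\ge H_n(x_n)\ge0$ and $K_{x_n}\ge0$, we also have $g_n\ge f$. Lemma 2 now gives left barriers $t_n$ for $f$, of height $1040c_0$, with $P_{a_n}(X\ge t_n)\ge1/4$. By (c), $t_n\to l$.

Lemma 1 yields $f\le3\max(m_0,1040c_0)$ on $(l,b]$. Evaluating this at a fixed point below $x_0$ bounds $\lambda$. ∎

### 3.4 Comparison with convex functions

For $z\in\Omega$, put $\Delta(z)=E_z(X-z)^+=E_z(z-X)^+$. Let $F$ be continuous on $J$, with negative part $F^-$. Call a convex function $w\ge0$ on $\mathbf R$ *admissible for* $F$ if its second derivative is a finite measure with compact support in $\Omega$ and

$$
\Delta(z)\,w''(dz)\le\tfrac12F^-(z)\,p_z(z)\,\nu(dz).
\tag{3.4}
$$

**Lemma 4.** *Suppose that $BF=F$ on $\Omega$, that $\nu(F<0)>0$, and that $w$ is admissible for $F$. If $F<w$ on $J$ outside a compact subset of $\Omega$, then $F<w$ on $J$.*

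**Proof.** We have $Bw(y)-w(y)=\int k_y(z)\,w''(dz)$, where

$$
k_y(z)=\begin{cases}E_y(X-z)^+,&z\ge y,\\ E_y(z-X)^+,&z<y.\end{cases}
$$

In both cases (b) gives $k_y(z)\le\Delta(z)p_y(z)/p_z(z)$. Therefore $Bw-w\le\frac12BF^-$.

If the conclusion fails, then $F-w$ has a maximum $c\ge0$ at some $y\in\Omega$. Since $w\ge0$, we have $F^+\le w+c$. Hence

$$
w(y)+c=BF^+(y)-BF^-(y)\le w(y)+c-\tfrac12BF^-(y).
$$

This contradicts $BF^-(y)>0$. ∎

**Proof of Theorem 2.** We first show that $s(z)/(1+|z|)$ has a limit at $r$. The argument at $l$ is symmetric. The claim is clear if $r\in J$, so suppose that $r\notin J$ and that there is no limit.

Consider $s(z)$ if $r<\infty$, and $s(z)/z$ if $r=\infty$. By Lemma 3, we may rescale $s$ and add an affine function so that this quantity has lower limit $-1$ and upper limit $1$ at $r$. After changing sign if necessary, $P_b(s\le0)\ge1/2$ along a sequence $b\to r$. By (c), we can then choose points $b_n$ and compact sets $A_n\subset\Omega\cap\{s\le0\}$ with

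$$
\min A_n\to r,\qquad P_{b_n}(A_n)\ge\tfrac13 .
$$

By (b), the probability measures $\pi_n=P_{b_n}(\cdot\mid A_n)$ satisfy

$$
\pi_n(dz)\le3p_z(z)\,\nu(dz).
\tag{3.5}
$$

*Case $r<\infty$.* By Lemma 3, choose $L\ge0$ so that

$$
F(y)=s(y)-\tfrac{15}{16}-L(r-y)
$$

is negative near $l$. Put

$$
w_n(y)=\frac18\int\frac{(y-z)^+}{r-z}\,\pi_n(dz).
$$

On $A_n$ we have $\Delta(z)\le r-z$ and $F^-\ge15/16$, so (3.5) shows that $w_n$ is admissible. At $r$, the function $w_n$ tends to $1/8$, whereas $\limsup F=1/16$. Lemma 4 gives $F<w_n$. Since $w_n$ vanishes to the left of $A_n$, letting $n\to\infty$ gives $F\le0$. This contradicts $\limsup F=1/16$.

*Case $r=\infty$.* Fix a compact set $A_0\subset\Omega$ of positive measure. By Lemma 3, for large $L_0$ the function

$$
w_0(y)=L_0\int_{A_0}(z-y)^+\nu(dz)
$$

exceeds $s(y)-\frac{15}{16}y$ near $l$. Next choose $L\ge0$ so large that $w_0$ is admissible for $F(y)=s(y)-\frac{15}{16}y-L$. Put

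$$
w_n(y)=w_0(y)+\frac18\int(y-z)^+\pi_n(dz).
$$

By (b), $E_zX^-$ is nonincreasing in $z$. Hence $\Delta(z)\le z+E_zX^-\le5z/4$ for large $z$. Also $F^-(z)\ge15z/16$ on $A_n$. By (3.5), $w_n$ is therefore admissible for large $n$.

At infinity, $w_n(y)/y\to1/8$, whereas $\limsup F(y)/y=1/16$. Lemma 4 gives $F<w_n$, and hence $F\le w_0$. This is impossible, because $w_0$ vanishes for large $y$.

Thus both limits exist. It remains to identify $s$.

Suppose first that $\Omega\ne\mathbf R$. Subtract an affine function so that both limits are zero. Choose an affine function $h$ that is positive and comparable to $1+|z|$ on $J$. Lemma 4, with $w=0$ and $F=\pm s-\delta h$, gives $|s|<\delta h$ for every $\delta>0$. Hence $s=0$.

Suppose finally that $\Omega=\mathbf R$. Subtract a multiple of $z$, and change sign if necessary, so that $s(z)/|z|$ has the same nonpositive limit at both ends. If $s$ is not almost everywhere constant, choose $m$ so that $F=s-m$ takes both signs on sets of positive measure. Take a compact set $A_0\subset\{F<0\}$ of positive measure. For all small $\delta>0$, the function

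$$
w(y)=\delta\int_{A_0}|y-z|\,\nu(dz)
$$

is admissible, and $F-w\to-\infty$ at both ends. Lemma 4 gives $F<w$. Letting $\delta\to0$ gives $F\le0$, a contradiction. ∎

**Proof of Theorem 1.** An affine $s_\beta$ satisfies (2.3). Conversely, assume (2.3), and let $\nu$ be the law of $X$ at a point $(\alpha_0,\beta)\in\Theta$. Since $\Theta$ is open, $E[e^{\varepsilon|Y|}]<\infty$ at this point for some $\varepsilon>0$. By the conditional Jensen inequality, the same holds for $s_\beta(X)$. Also, $s_\beta(X)$ is integrable at every $(\alpha,\beta)\in\Theta$. Theorem 2 therefore applies to each component of $s_\beta$.

For the last assertion, $\partial_x^2\sigma_\beta(x)$ is analytic in $\beta$ on the connected set $\Theta_h$. If it vanishes on a set of positive measure, it vanishes identically. Then every $B_\beta s_\beta$ is affine, and completeness shows that every $s_\beta$ is affine. ∎

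## 4 Several Visible Statistics

### 4.1 Which regression functions occur?

Let $\nu$ have a log-concave probability density on $\mathbf R^d$. We use a standard consequence of Borell's lemma (Borell, 1974). A log-concave density has finite second moments, and there is $c_d>0$ such that

$$
E[e^{c_d|Z|}]\le2
\tag{4.1}
$$

for every log-concave vector $Z$ in $\mathbf R^d$ with mean zero and identity covariance.

Every tilt of $\nu$ is log-concave, so (4.1) shows that $\nu$ generates a regular family. Moreover $\nu(\Omega)=1$. As before, $P_x$ is the tilt with mean $x$, and $Bf(x)=E_x[f(X)]$.

Equivalence on $S$ imposes one equation (2.3) for every $\beta$, each with a different operator. The next theorem shows that, for bounded functions, a solution of one of these equations always extends to a solution of all of them.

**Theorem 3.** *Let $\nu$ have a log-concave density, and let $f:\Omega\to\mathbf R^k$ be bounded and measurable. The following are equivalent.*

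1. *$Bf=f$ almost everywhere.*
2. *There is a regular family $S$ on which the EM and em algorithms are equivalent, and a point of $S$ at which $X\sim\nu$ and $E[Y\mid X]=f(X)$.*

*The family can be chosen so that every $s_\beta$ is bounded and analytic, and $s_\beta(x)=\sigma_\beta(x)$ for all $x\in\Omega$ and all $\beta\in\Theta_h$.*

**Example 2. The uniform distribution on a cube.** Let $\nu$ be uniform on $[0,1]^d$, with $d\ge2$. The coordinates are independent under every tilt, so $f(x)=x_1x_2$ satisfies $Bf=f$. Theorem 3 gives a regular family with one hidden statistic in which the E-step and the e-step always coincide, although at one of its points

$$
E[Y\mid X]=X_1X_2 .
$$

Thus the necessity part of Theorem 4 of Amari (1995) fails in every dimension $d\ge2$.

### 4.2 A nonlinear mean value equation

For a complex random variable $\phi$, write $\operatorname{sd}\phi=(E|\phi-E\phi|^2)^{1/2}$. The following lemma is proved in the Appendix.

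**Lemma 5.** *There are $\rho,L>0$, depending only on $d$, with the following property. Let $Z$ have mean zero and identity covariance, and satisfy (4.1). To each complex random variable $\phi$ with $\|\phi\|_\infty<\rho$ one can assign $t(\phi)\in\mathbf C^d$, with $|t(\phi)|\le c_d/4$, and $N(\phi)\in\mathbf C$, such that $N(0)=0$ and*

$$
E[Ze^{t(\phi)\cdot Z+\phi}]=0,\qquad E[e^{t(\phi)\cdot Z+\phi}]=e^{E\phi+N(\phi)},
\tag{4.2}
$$

$$
|N(\phi)-N(\chi)|\le L(\operatorname{sd}\phi+\operatorname{sd}\chi)\operatorname{sd}(\phi-\chi).
\tag{4.3}
$$

*Both $t$ and $N$ are real when $\phi$ is real. They are holomorphic in any parameter on which $\phi$ depends holomorphically.*

Let $V(x)$ be the covariance matrix of $P_x$. For a measurable $\Phi:\Omega\to\mathbf C$ with $\|\Phi\|_\infty<\rho$, apply Lemma 5 under $P_x$, with $Z=V(x)^{-1/2}(X-x)$ and $\phi=\Phi(X)$. Denote the resulting value of $N$ by $\mathcal N\Phi(x)$. The construction in the Appendix shows that it is measurable in $x$.

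**Lemma 6.** *Let $f:\Omega\to\mathbf R^k$ be bounded, with $Bf=f$ everywhere. For $\zeta$ near zero in $\mathbf C^k$, there are measurable functions $\Phi_\zeta$ on $\Omega$ such that*

$$
\Phi_\zeta=B\Phi_\zeta+\mathcal N\Phi_\zeta,\qquad\|\Phi_\zeta-\zeta\cdot f\|_\infty=O(|\zeta|^2).
\tag{4.4}
$$

*For each $x$, the value $\Phi_\zeta(x)$ is holomorphic in $\zeta$, and it is real for real $\zeta$.*

**Proof.** Put $G=\sum_{j\ge0}B^j$ and $\Gamma\Phi=B|\Phi|^2-|B\Phi|^2$. Thus $\Gamma\Phi(x)$ is the variance of $\Phi(X)$ under $P_x$. Define

$$
\|\Phi\|=\|\Phi\|_\infty+\|G\Gamma\Phi\|_\infty^{1/2},
$$

with suprema taken over all of $\Omega$. This is a norm by Minkowski's inequality. The measurable functions of finite norm form a Banach space by Fatou's lemma.

If $\Phi$ is bounded and $\Phi-B\Phi=g$, then

$$
\Gamma\Phi\le B|\Phi|^2-|\Phi|^2+2\|\Phi\|_\infty|g| .
$$

Apply $B^j$ and sum over $j$. The first two terms on the right telescope, giving

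$$
G\Gamma\Phi\le\|\Phi\|_\infty^2+2\|\Phi\|_\infty\,\bigl\|G|g|\bigr\|_\infty .
$$

Taking $\Phi=\zeta\cdot f$, and then $\Phi=Gg$ with $G|g|$ bounded, we obtain

$$
\|\zeta\cdot f\|\le2\|\zeta\cdot f\|_\infty,\qquad\|Gg\|\le3\,\bigl\|G|g|\bigr\|_\infty .
$$

Combining this with (4.3) and the Cauchy–Schwarz inequality for the positive kernel $G$ gives

$$
\|G\mathcal N\Phi-G\mathcal N\Psi\|\le3L(\|\Phi\|+\|\Psi\|)\,\|\Phi-\Psi\|
\tag{4.5}
$$

whenever $\|\Phi\|,\|\Psi\|<\rho$. The case $\Psi=0$ of the same estimate shows that the series $G\mathcal N\Phi$ converges absolutely, with partial sums bounded by $L\|\Phi\|^2$.

Choose $0<\delta<\rho$ with $12L\delta\le1$. When $\|\zeta\cdot f\|\le\delta/2$, the map

$$
\Phi\longmapsto\zeta\cdot f+G\mathcal N\Phi
$$

sends the closed ball of radius $\delta$ into itself and has Lipschitz constant at most $1/2$. Its fixed point $\Phi_\zeta$ satisfies $\|\Phi_\zeta\|\le2\|\zeta\cdot f\|$. Applying $I-B$ gives the equation in (4.4), and (4.5) gives the estimate.

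Start the iteration at zero. Each iterate is real for real $\zeta$. By induction, each iterate is also holomorphic in $\zeta$ at every $x$. Indeed, $\mathcal N$ and $B$ preserve bounded holomorphic dependence, and Vitali's theorem applies to the bounded partial sums of $G\mathcal N\Phi$. The iterates converge uniformly, so $\Phi_\zeta$ has both properties. ∎

### 4.3 Construction of the family

We now turn $e^{\Phi_\zeta(x)}$ into the generating function of a hidden variable. Its Taylor coefficients need not be positive. We correct this by a factor independent of $x$, which changes the E-step and the e-step by the same amount.

**Proof of Theorem 3.** Condition 2 implies condition 1 by (2.3). Assume condition 1. Replacing $f$ by $Bf$, we may suppose that it holds everywhere.

Let $\mathbf 1=(1,\dots,1)$. By Lemma 6, for sufficiently small $\varepsilon>0$ the function

$$
U(w,x)=\exp\Phi_{\varepsilon(w-\mathbf 1/2)}(x)
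$$

is holomorphic on the polydisc $|w_i|<3$, and satisfies $|U-1|\le2^{-k-1}$ there for all $x$.

Write $U(w,x)=\sum_{j\in\mathbf N^k}a_j(x)w^j$, where $\mathbf N$ includes zero. The coefficients are real and measurable. By Cauchy's inequalities, the $j$th coefficient of $U-1$ has modulus at most $2^{-k-1}2^{-|j|}$. These bounds sum to $1/2$. Hence

$$
q_n(x):=\sum_{j\le n}a_j(x)\in[\tfrac12,\tfrac32],\qquad
\sum_nq_n(x)w^n=\frac{U(w,x)}{\prod_i(1-w_i)}\quad(|w_i|<1),
\tag{4.6}
$$

where $j\le n$ is understood coordinatewise.

Let $S$ be generated by the measure $\mu(dx,\{n\})=q_n(x)\nu(dx)$ on $\Omega\times\mathbf N^k$. By the bounds on $q_n$, its parameter space is the product of that of $\nu$ with $(-\infty,0)^k$, and $\mu$ is not carried by a hyperplane. Thus $S$ is regular.

Put $w_i=e^{\beta_i}$ and $\varphi_\beta=\Phi_{\varepsilon(w-\mathbf 1/2)}$. By (4.6), the law of $X$ at $(\alpha,\beta)$ is proportional to $e^{\alpha\cdot z+\varphi_\beta(z)}\nu(dz)$, and

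$$
s_\beta(x)=\Bigl(\frac{w_i}{1-w_i}\Bigr)_{i=1}^k+\nabla_\beta\varphi_\beta(x).
\tag{4.7}
$$

This function is bounded in $x$, by Cauchy's inequalities.

Fix $x\in\Omega$. Equations (4.2) and (4.4) give a real vector $\tau=V(x)^{-1/2}t$, smooth in $\beta$, such that

$$
\exp\{\tau\cdot(z-x)+\varphi_\beta(z)-\varphi_\beta(x)\}\,P_x(dz)
\tag{4.8}
$$

is a probability measure with mean $x$. It has the form of a visible marginal of $S$ with hidden parameter $\beta$. It is therefore the law of $X$ under $Q_{x,\beta}$.

Differentiate the total mass of (4.8) with respect to $\beta$. This is justified by (4.1) and the bounds on $\varphi_\beta$ and its derivatives. The term containing the derivative of $\tau$ vanishes, because the mean is $x$. What remains is

$$
B_\beta(\nabla_\beta\varphi_\beta)(x)=\nabla_\beta\varphi_\beta(x).
$$

By (4.7), $B_\beta s_\beta(x)=s_\beta(x)$ for all $x$ and $\beta$. In particular, $s_\beta$ is analytic.

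At $\alpha=0$ and $w=\mathbf 1/2$ we have $\varphi_\beta=0$, so $X\sim\nu$. At this point (4.4) and (4.7) give $s_\beta=\mathbf 1+\varepsilon f/2$. Finally, replace $Y$ by $2(Y-\mathbf 1)/\varepsilon$. This preserves regularity and equivalence, and makes the regression equal to $f$. ∎

### 4.4 The role of the extreme points

Example 2 does not depend on the product structure. Suppose that $C$ is compact. Let $\mathcal H$ be the space of bounded real functions on $\Omega$ that satisfy $Bf=f$ and have a limit at every extreme point of $C$. By Theorem 3, every member of $\mathcal H$ is a regression function in a family on which the algorithms are equivalent. The affine functions form a subspace of dimension $d+1$.

**Theorem 4.** *Let $\nu$ have a log-concave density with compact support $C$.*

1. *For every continuous function $g$ on $C$, some $f\in\mathcal H$ has limit $g(e)$ at each extreme point $e$. In particular, $\mathcal H$ contains non-affine functions whenever $C$ is not a simplex.*
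2. *If $\nu$ is uniform on a polytope, the dimension of $\mathcal H$ equals the number of vertices.*

**Proof.** Let $(X_n)$ be the Markov chain with transition law $P_x$. It is a bounded martingale, so it converges almost surely to some $X_\infty\in C$. Put

$$
f(x)=E[g(X_\infty)\mid X_0=x].
$$

The Markov property gives $Bf=f$. The law of $X_\infty$ has barycenter $x$. As $x$ tends to an extreme point $e$, every weak limit of these laws has barycenter $e$, and hence is the point mass at $e$. Thus $f(x)\to g(e)$. A convex body that is not a simplex has at least $d+2$ extreme points, so in that case $\dim\mathcal H\ge d+2$. This proves part 1.

For part 2, let $z\in C$ be a point other than a vertex. Choose $\xi\ne0$ with $z\pm2\xi\in C$. The defining linear forms of $C$ that are active at $z$ are constant along $\xi$, and the remaining inequalities are strict at $z\pm\xi$. A sufficiently small open ball $O$ about $z$ therefore satisfies

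$$
(O\cap C)\pm\xi\subset C\setminus O .
$$

For any $\alpha$, one of these two translations does not decrease $e^{\alpha\cdot x}$. Hence $P_x(O)\le1/2$ for all $x$, and almost surely the chain does not remain in $O$ forever.

Countably many such balls cover the non-vertices, so $X_\infty$ is a vertex almost surely. For $f\in\mathcal H$, the identity $f(x)=\lim_nE[f(X_n)\mid X_0=x]$ now shows that $f$ is determined by its limits at the vertices. By part 1, these limits can be prescribed freely. ∎

## 5 Missing Information and Affine Regression

The matrix $v_\beta(x)=\operatorname{Cov}(Y\mid X=x)$ is the missing information about $\beta$ at the observation $x$. Its expectation at the e-projected point is $B_\beta v_\beta(x)$.

Let $R_\beta(x)$ be the covariance matrix, under $Q_{x,\beta}$, of the residual in the least-squares affine regression of $s_\beta(X)$ on $X$. For any $x\in\Omega$, this matrix vanishes exactly when $s_\beta$ is affine almost everywhere.

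**Theorem 5.** *Let $S$ be regular, with $X\in\Omega$ almost surely. If the algorithms are equivalent on $S$, then for every $\beta$,*

$$
v_\beta-B_\beta v_\beta=R_\beta\quad\text{almost everywhere}.
\tag{5.1}
$$

*Consequently, the regression is affine throughout $S$ if and only if the algorithms are equivalent on $S$ and $v_\beta=B_\beta v_\beta$ almost everywhere for every $\beta$.*

**Proof.** Disintegrate $\mu$ over the visible variable. For almost every $x$, the conditional Laplace transform of $Y$ is finite on a countable dense subset of $\Theta_h$. By convexity it is then finite on all of $\Theta_h$. For such $x$, the function $s_\beta(x)$ is analytic in $\beta$, with Jacobian $v_\beta(x)$. Using a countable dense set again, we see that outside one null set the identity $s_\beta(x)=\sigma_\beta(x)$ holds for all $\beta$.

Let $\Sigma$ be the covariance matrix of $(X,Y)$ under $Q_{x,\beta}$. Holding $E[X]=x$ fixed gives $\partial\alpha/\partial\beta=-\Sigma_{XX}^{-1}\Sigma_{XY}$. Therefore

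$$
v_\beta(x)=\partial_\beta\sigma_\beta(x)=\Sigma_{YY}-\Sigma_{YX}\Sigma_{XX}^{-1}\Sigma_{XY}.
$$

The right side is the covariance of the residual in the affine regression of $Y$ on $X$. That residual is the orthogonal sum of $Y-s_\beta(X)$ and the residual of $s_\beta(X)$. This proves (5.1), and with it the "if" statement.

Conversely, suppose that every $s_\beta$ is affine. Then the algorithms are equivalent and $R_\beta=0$, so (5.1) gives $v_\beta=B_\beta v_\beta$. ∎

For instance, Amari's conclusion holds in the setting of Theorem 5 whenever $\operatorname{tr}v_\beta$ is convex in $x$, since Jensen's inequality and (5.1) then force $R_\beta=0$.

**Example 3. A normal visible distribution.** Let $\nu$ be standard normal on $\mathbf R^2$, and let $f(x)=x_1x_2$. As in Example 2, $Bf=f$. The residual of $f$ under $P_x$ is $(X_1-x_1)(X_2-x_2)$, which has variance $1$. If $f$ were the regression at a point with $X\sim\nu$ of a family on which the algorithms are equivalent, then (5.1) would give $v=Bv+1$. Since $v\ge0$, iteration would give $v\ge n$ for every $n$, which is impossible. Thus boundedness cannot simply be omitted from Theorem 3.

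## Conclusions

Affine regression characterizes the equivalence of the EM and em algorithms in all regular families precisely when there is one visible statistic. In that case the characterization holds at each parameter value separately. In higher dimensions, for log-concave visible distributions and bounded regressions, affine functions must be replaced by the harmonic functions of $B$. Theorem 5 gives a necessary condition for unbounded regressions, but we have not classified them.

## Appendix: An Estimate on Exponential Tilting

**Proof of Lemma 5.** We define $t$ and $N$ in terms of $\phi-E\phi$. We may therefore assume that $E\phi=0$ and $\|\phi\|_\infty<2\rho$. All smallness conditions on $\rho$ below depend only on $d$, and we take $8\rho\le c_d/4$.

On the ball $|t|\le8\rho$ in $\mathbf C^d$, consider

$$
T(t)=t-E[Ze^{t\cdot Z+\phi}],\qquad T'(t)=-E[ZZ^{\mathsf T}(e^{t\cdot Z+\phi}-1)].
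$$

By (4.1) and the inequality $|e^a-1|\le|a|e^{|a|}$, we have $\|T'(t)\|\le1/2$ for small $\rho$. The coordinates of $Z$ are orthonormal, so Bessel's inequality gives

$$
|T(0)|=|E[Z(e^\phi-1)]|\le\|e^\phi-1\|_2\le2\|\phi\|_2\le4\rho .
$$

Thus $T$ is a contraction of the ball into itself. Its fixed point $t=t(\phi)$ satisfies the first equation of (4.2), and $|t|\le4\|\phi\|_2$.

We also have

$$
|e^{t\cdot Z+\phi}-1|\le e^{2\rho}|t|\,|Z|\,e^{c_d|Z|/4}+2|\phi| .
$$

By (4.1), it follows that $\|e^{t\cdot Z+\phi}-1\|_2\le L_1\|\phi\|_2$, where $L_1$ depends only on $d$. Decrease $\rho$ so that $2\rho L_1\le1/2$, and let $N(\phi)$ be the principal logarithm of $E[e^{t\cdot Z+\phi}]$. Then (4.2) holds and $N(0)=0$. The variable $W=e^{t\cdot Z+\phi-N(\phi)}$ satisfies

$$
\|W-1\|_2\le2L_1\|\phi\|_2 .
\tag{A.1}
$$

The iterates $T^n(0)$ converge uniformly. They are real when $\phi$ is real, and they depend holomorphically on any holomorphic parameter of $\phi$. The same is therefore true of $t$ and $N$.

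Finally, consider the segment from a centered $\chi$ to a centered $\phi$. Since $E[WZ]=0$, the derivative of $N$ along this segment is

$$
E[W(\phi-\chi)]=E[(W-1)(\phi-\chi)],
$$

where $W$ is evaluated at the current point of the segment. The Cauchy–Schwarz inequality and (A.1) give (4.3) with $L=2L_1$. ∎

## References

Amari, S. (1995). Information geometry of the EM and em algorithms for neural networks, *Neural Networks*, **8**, 1379–1408.

Bar-Lev, S. K. and Pommeret, D. (2003). A note on natural exponential families with cuts, *Statistics and Probability Letters*, **63**, 215–221.

Barndorff-Nielsen, O. E. (1978). *Information and Exponential Families in Statistical Theory*, Chichester: Wiley.

Borell, C. (1974). Convex measures on locally convex spaces, *Arkiv för Matematik*, **12**, 239–252.

Caffarelli, L. A. and Cabré, X. (1995). *Fully Nonlinear Elliptic Equations*, Providence: American Mathematical Society.

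Csiszár, I. and Tusnády, G. (1984). Information geometry and alternating minimization procedures, *Statistics and Decisions*, Supplementary Issue 1, 205–237.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm, *Journal of the Royal Statistical Society B*, **39**, 1–38.

Gavrea, I. and Ivan, M. (2011). Asymptotic behaviour of the iterates of positive linear operators, *Abstract and Applied Analysis*, Article 670509.

Hino, H., Akaho, S. and Murata, N. (2022). Geometry of EM and related iterative algorithms, arXiv:2209.01301.

Karlin, S. and Ziegler, Z. (1970). Iteration of positive approximation operators, *Journal of Approximation Theory*, **3**, 310–339.

Kelisky, R. P. and Rivlin, T. J. (1967). Iterates of Bernstein polynomials, *Pacific Journal of Mathematics*, **21**, 511–520.

Kramkov, D. and Pulido, S. (2016). Stability and analytic expansions of local solutions of systems of quadratic BSDEs with applications to a price impact model, *SIAM Journal on Financial Mathematics*, **7**, 567–587.

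Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In M. I. Jordan, ed., *Learning in Graphical Models*, 355–368, Dordrecht: Kluwer.

Suliman, S. (2024). The EM algorithm in information geometry, arXiv:2406.15398.

Tevzadze, R. (2008). Solvability of backward stochastic differential equations with quadratic growth, *Stochastic Processes and their Applications*, **118**, 503–515.
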